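\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Optimal Dividend Barriers when the Exchange Rate\\ Depends on the Path of the Surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An insurer with a perturbed Cram\'er--Lundberg surplus pays dividends in a foreign currency until ruin. The discounted exchange rate may depend on the whole past of the insurer's Brownian motion, claim times and claim sizes, and on independent noise. It need not be Markov. We prove that the value function is concave and that one moving barrier is optimal for all initial capitals. Besides integrability, we assume a light log-convex claim tail, bounds on the response of the exchange rate to the insurer's risks, an explicit net profit condition adjusted for this response, and a sufficiently small upper bound on the effective discount rate. That rate may be negative. The net profit condition is sharp, up to the case of equality, when each claim multiplies all later rates by a factor independent of its size and of the path. The bound on the discount rate cannot be removed, except in the model without claims. Examples include mean-reverting exchange rates with common shocks and currency baskets.

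\medskip\noindent
{\it 2020 Mathematics Subject Classification:} Primary 93E20, 60G51; Secondary 91G05, 60G40.
\end{abstract}

\section{Introduction}
De Finetti \cite{dF} proposed to value an insurance company by the dividends it can pay before ruin. A central question since then has been whether a barrier is optimal, that is, whether the company should pay out exactly the surplus above some level. For a constant discount rate and a spectrally negative L\'evy surplus, barrier strategies were analysed by Avram et al.\ \cite{APP}. They need not be optimal \cite{AM}. Loeffen \cite{L} proved that they are optimal for a completely monotone L\'evy density, and Loeffen and Renaud \cite{LR} weakened this to a log-convex tail.

Dividends converted into another currency are weighted by a random exchange rate. Eisenberg and Kr\"uhner \cite{EK} introduced this problem for a Brownian surplus. Eisenberg and Palmowski \cite{EP} added claims and let the insurer and the currency share both continuous fluctuations and sudden shocks. In their model the surplus and the logarithm of the exchange rate form a bivariate L\'evy process. Every shock to the currency is then permanent, and a change of measure leads back to a constant discount rate. They close by asking about more general exchange rates, in particular solutions of stochastic differential equations.

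Outside the L\'evy class most results concern a Brownian surplus. Akyildirim et al.\ \cite{Ak} and Jiang and Pistorius \cite{JP} let a Markov chain drive the interest rate. Bandini et al.\ \cite{Ba} find an optimal barrier under an independent Cox--Ingersoll--Ross rate and discuss correlation as a possible extension. Jiang \cite{J} adds exponential claims to the Markov chain model. Noba \cite{N} treats Markov additive processes with capital injections, where there is no ruin. With ruin, concavity of the value function is not automatic. A further difficulty arises if the exchange rate reacts to claims, since claims of different sizes then lead to different future control problems.

In this paper we answer the question of \cite{EP} for the perturbed classical risk model with a light log-convex claim tail and no penalty at ruin. Both kinds of dependence are allowed at once, and no dynamics are prescribed for the exchange rate. Instead we bound its response to a shift of the Brownian path, to an additional claim, and to an increase in the size of a claim. Theorem \ref{main} shows that a barrier is optimal if the premium satisfies the adjusted net profit condition \eqref{NP} and the effective discount rate stays below a constant $q^*>0$. Theorem \ref{sharp} shows that neither condition can be dropped.

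The main step is to find a cone of concave functions that is preserved although the reward depends on the noise driving the surplus. Concavity alone is not preserved. We pair it with superharmonicity for a worst-case risk process, and compare marginal values before and after a claim. Several tools are borrowed. Maximum principles for second derivatives are familiar from option pricing \cite{ET}, and the use of exponential time steps is due to Carr \cite{C}. The link between dividends with ruin and optimal stopping was found by De Angelis and Ekstr\"om \cite{DE} and developed in \cite{D,Ba}. Our version of it uses the enlargement of a filtration by a future infimum, which goes back to Jeulin's treatment of Pitman's theorem \cite{Je}.

Section \ref{sec:model} describes the model and the assumptions. The results are stated in Section \ref{sec:main} and applied to two examples in Section \ref{sec:ex}. All proofs are collected in Section \ref{sec:proofs}.

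\section{The Model}\label{sec:model}
The surplus before dividends is
\[
R_t=x+X_t,\qquad X_t=ct+\sigma B_t-\sum_{i=1}^{N_t}C_i,\qquad x>0,\ \sigma>0 .
\]
Here $B$ is a standard Brownian motion, $N$ is a Poisson process with intensity $\lambda\ge0$, and the claims $C_i$ are positive and i.i.d. Each claim carries a real mark $\zeta_i$, which may for instance record whether it comes with a currency crash. The marks are i.i.d.\ with law $\mathsf m$. All these objects are independent.

We work on the product of the canonical space of $B$, the canonical space of the marked claims, and an arbitrary filtered probability space carrying external noise. The augmented joint filtration is $(\cF_t)$, with $\cF_0$ trivial. One unit paid at time $t$ is worth $e^{-Y_t}$ after conversion and discounting. The process $Y$ is adapted, c\`adl\`ag and quasi-left-continuous, that is, it does not jump at predictable times.

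An admissible strategy $\pi$ is an adapted, non-decreasing, right-continuous process $L$ with $L_{0-}=0$ and $\Delta L_t\le(R_t-L_{t-})^+$. The controlled surplus is $R^\pi=R-L$, and $L$ is constant after the ruin time $T=\inf\{t:R^\pi_t<0\}$. Since $\sigma>0$, almost surely $T=\inf\{t:R_t^\pi\le0\}$. We put
\[
V_\pi(x)=\E\int_{[0,T]}e^{-Y_t}\md L_t,\qquad V(x)=\sup_\pi V_\pi(x).
\]
We write $V_t(y)$ for the value, conditional on $\cF_t$, of the problem started at time $t$ with capital $y$.

A \emph{barrier} is a progressively measurable process $a$ with values in $[0,\infty]$ such that $a_t\le\liminf_{s\downarrow t}a_s$. It defines the admissible strategy $\pi_a$ given up to ruin by
\[
L_t=\sup_{s\le t}\,(R_s-a_s)^+ .
\]
The barrier is called \emph{optimal} if $V_{\pi_a}(x)=V(x)$ for every $x>0$. In particular it may not depend on $x$.

\subsection{Preliminaries}
\subsubsection*{Assumption 1}
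If $\lambda>0$, the tail $\Prob[C_1>z]$ is log-convex on $(0,\infty)$, and its hazard rate is bounded below by some $\gamma>0$.

\medskip
Finite mixtures of exponential laws and gamma laws with shape at most one are examples.

For a random variable $H$, let $H^h$ be its value when $B$ is replaced by $B+h$. Throughout, $h$ is deterministic, continuous, piecewise linear, non-decreasing and eventually constant, with $h(0)=0$. Let $H^{s,z,\zeta}$ be the value of $H$ when a claim of size $z$ and mark $\zeta$ is added at time $s$. Inequalities between such variables are understood almost surely, for every $h$ and almost every choice of the claim parameters. They do not depend on the version of $H$, by the Cameron--Martin and Mecke formulas.

\subsubsection*{Assumption 2}
There are $\delta\in\R$, $\beta\in[0,\gamma)$ and $\mathsf m$-integrable functions $0<k_-\le k_+$ such that, for $s\le t$ and $z<z'$,
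\begin{equation}\label{A2}
Y_t^h\le Y_t+\delta h(t),\qquad
k_-(\zeta)\le e^{Y_t-Y_t^{s,z,\zeta}}\le k_+(\zeta),\qquad
Y_t^{s,z',\zeta}\ge Y_t^{s,z,\zeta}-\beta(z'-z).
\end{equation}
If $\lambda=0$, only the first inequality is required. We put $K_\pm=\int k_\pm\md\mathsf m$.

\medskip
The least favourable responses allowed by \eqref{A2} define the martingale
\[
M_t=\exp\Big\{-\delta B_t-\frac{\delta^2t}{2}-\lambda(K_+-1)t\Big\}\prod_{i\le N_t}k_+(\zeta_i).
\]
Let $\Prob^*$ be the measure with density process $M$. Under $\Prob^*$ the surplus is of the same type, with premium rate $c-\sigma\delta$, claim intensity $\lambda K_+$, mark law $k_+\mathsf m/K_+$ and unchanged claim sizes. The two measures are equivalent on finite horizons. Hence strategies and barriers correspond to each other after the respective completions, and
\begin{equation}\label{tilt}
V_\pi(x)=\E^*\int_{[0,T]}G_t\md L_t,\qquad G_t:=e^{-Y_t}/M_t .
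\end{equation}

\subsubsection*{Assumption 3}
With $\widehat X_t=\sup_{s\le t}|X_s|$ and $\widehat G_j=\sup_{j\le t\le j+1}G_t$,
\[
\sum_{j\ge0}\E^*\big[(1+\widehat X_{j+1})\,\widehat G_j\big]<\infty .
\]
This makes $V$ finite. Under Assumption 1, H\"older's inequality shows that it holds if $k_+$ is bounded and, for some $\eps>0$,
\begin{equation}\label{Lp}
\E\Big[\sup_{j\le t\le j+1}e^{-(1+\eps)Y_t}\Big]\quad\text{decays exponentially in }j .
\end{equation}

We say that the \emph{effective discount rate is at most $q$} if $e^{qt-Y_t}$ is a $\Prob$-submartingale. This imposes no lower bound, so the currency may be expected to appreciate faster than dividends are discounted.

\section{Main Results}\label{sec:main}
\begin{theorem}\label{main}
Let $\lambda>0$, let Assumptions 1--3 hold, and suppose that
\begin{equation}\label{NP}
c-\sigma\delta-\frac{\sigma^2\beta}{2}\;>\;\frac{K_+^2}{K_-}\cdot\frac{\gamma}{\gamma-\beta}\cdot\lambda\,\E[C_1].
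\end{equation}
There is $q^*>0$, depending only on the law of $X$ and on $\gamma,\delta,\beta,K_\pm$, such that the following statements hold whenever the effective discount rate is at most $q^*$.
\begin{itemize}
\item[(i)] The value function $V$ is concave.
\item[(ii)] There is an optimal barrier $a$.
\item[(iii)] Suppose that $V_t(y)=e^{-Y_t}F(y,U_t)$ for all $t\ge0$ and $y>0$, where $U$ is a right-continuous adapted process in a metric space and $F$ is continuous. Then one can take
\[
a_t=\inf\{y>0:F_y(y+,U_t)=1\}.
\]
\end{itemize}
If $\lambda=0$ and $c>\sigma\delta$, then (i)--(iii) hold under Assumptions 2 and 3, with no bound on the effective discount rate.
\end{theorem}

The next result shows what happens without the two conditions.

\begin{theorem}\label{sharp}
Fix a surplus satisfying Assumption 1, a number $\delta$ and a positive $\mathsf m$-integrable function $k_+$. Suppose that either
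\begin{itemize}
\item[(a)] $c-\sigma\delta<K_+\lambda\,\E[C_1]$ and $q>0$ is arbitrary, or
\item[(b)] $\lambda>0$ and $q$ is sufficiently large.
\end{itemize}
Then there is a process $Y$ for which no barrier is optimal, although Assumptions 2 and 3 hold with $k_-=k_+$ and $\beta=0$, and the effective discount rate is at most $q$.
\end{theorem}

\begin{remark}
If $k_-=k_+$ and $\beta=0$, condition \eqref{NP} reads $c-\sigma\delta>K_+\lambda\E[C_1]$. By Theorem \ref{sharp}(a) it is then sharp, up to the case of equality. This covers all exchange rates that depend on the surplus only through its Brownian part.
\end{remark}

\begin{remark}
An admissible $q^*$ is determined by the inequalities \eqref{C1}--\eqref{C3} for scale functions. It grows with the size of the business: multiplying $c$, $\lambda$, $\sigma^2$ and $\sigma\delta$ by a common factor multiplies $q^*$ by that factor.
\end{remark}

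\section{Examples}\label{sec:ex}
Assumption 1 is in force in both examples.

\begin{example}[Mean reversion with common shocks]
Let $Y_t=rt+U_t$ with $r>0$ and
\[
U_t=l+\int_0^tp(U_s)\md s+\varsigma B'_t+\sum_{i\le N_t}j(C_i,\zeta_i).
\]
Here $\varsigma\ge0$, the Brownian motion $B'$ has correlation $\rho$ with $B$, and $p$ is Lipschitz and non-increasing. The function $j$ is bounded, and $z\mapsto j(z,\zeta)+\beta z$ is continuous and non-decreasing, where $\beta\in[0,\gamma)$.

Two solutions driven by the same noise stay ordered, and their distance does not increase. Hence \eqref{A2} holds with
\[
\delta=\rho^+\varsigma,\qquad k_+(\zeta)=1\vee\sup_ze^{-j(z,\zeta)},\qquad k_-(\zeta)=1\wedge\inf_ze^{-j(z,\zeta)} .
\]
Moreover, $e^{-Y_t}$ is a martingale times $\exp\{-\int_0^t\varrho(U_s)\md s\}$, where
\[
\varrho(u)=r+p(u)-\varsigma^2/2-\lambda\,\E\big[e^{-j(C_1,\zeta_1)}-1\big].
\]
Suppose that $\sup\varrho>0$. For small $\eps$, It\^o's formula shows that $g(t)=\E[e^{-(1+\eps)Y_t}]$ satisfies $g'\le-\eps'g+Ce^{-rt}$ with some $\eps'>0$. On $[n,n+1]$ the process $U$ is bounded below by $U_n\wedge0-|p(0)|$ minus the oscillation of its driving L\'evy process. This gives \eqref{Lp}.

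Thus Theorem \ref{main} applies if \eqref{NP} holds and $0<\sup\varrho\le q^*$. A change of $l$ by $d$ changes the value by a factor between $e^{-|d|}$ and $e^{|d|}$. So part (iii) applies, and the optimal barrier is a function of $U_t$. If $\lambda=0$ and $c>\rho^+\varsigma\sigma$, no upper bound on $\varrho$ is needed, and the correlated Ornstein--Uhlenbeck rate is included.

To see the size of the correction in \eqref{NP}, let one claim in a hundred move $U$ by at most $0.1$, independently of its size. Then $\beta=0$ and $K_+^2/K_-<1.004$.
\end{example}

\begin{example}[A basket of currencies]
Let $e^{-Y_t}=\sum_{k=1}^dw_ke^{-Y^k_t}$ with $w_k>0$ and
\[
Y^k_t=p_kt+\varsigma_kB^k_t+\sum_{i\le N_t}j_k(\zeta_i).
\]
The functions $j_k$ are bounded, and $B^k$ has correlation $\rho_k$ with $B$. Each currency follows the model of \cite{EP}, but the basket in general does not. Assumption 2 holds with
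\[
\delta=\max_k\rho_k\varsigma_k,\qquad\beta=0,\qquad k_+=\max_ke^{-j_k},\qquad k_-=\min_ke^{-j_k}.
\]
Suppose that \eqref{NP} holds and that $-\log\E[e^{-Y^k_1}]\in(0,q^*]$ for all $k$. Then \eqref{Lp} holds and the effective discount rate is at most $q^*$. By Theorem \ref{main} there is an optimal barrier, and it is a function of the current shares $w_ke^{Y_t-Y^k_t}$ of the currencies in the basket.
\end{example}

\section{Proofs}\label{sec:proofs}
We work under $\Prob^*$ and drop the star. From now on $c$, $\lambda$, $\mathsf m$ and $B$ denote the premium rate, intensity, mark law and standard Brownian motion under this measure. The L\'evy density of the claims is $\nu$, and
\[
\nu_1(z)=\int_z^\infty\nu(r)\md r,\qquad\nu_2(z)=\int_z^\infty\nu_1(r)\md r,\qquad\tau_y=\inf\{t:y+X_t<0\}.
\]
Functions of the capital $y$ vanish for $y\le0$, unless they have been mollified. Derivatives of concave functions are right derivatives. On such functions the generator of $X$ is
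\[
\cL f(y)=\frac{\sigma^2}2f''(y)+cf'(y)-\int_0^y\nu_1(z)f'(y-z)\md z .
\]
Sections \ref{ss:const}--\ref{ss:bar} prove Theorem \ref{main}. We take $\lambda>0$ and give the changes for $\lambda=0$ at the end of Section \ref{ss:grid}.

\subsection{The choice of $q^*$}\label{ss:const}
Put $\kappa=k_-/k_+$ and $\bar\kappa=\int\kappa\md\mathsf m=K_-/K_+$. Call a random variable $H\ge0$ \emph{monotone} if
\begin{equation}\label{mono}
H^h\ge H,\qquad\kappa(\zeta)H\le H^{s,z,\zeta}\le H,\qquad H^{s,z',\zeta}\le e^{\beta(z'-z)}H^{s,z,\zeta}\quad(z<z').
\end{equation}
By Assumption 2 every $G_t$ is monotone. The property is stable under positive mixtures, maxima and limits. Condition \eqref{NP} becomes
\begin{equation}\label{NP2}
\nu_2(0)<\bar\kappa\,(1-\beta/\gamma)(c-\sigma^2\beta/2).
\end{equation}
By Assumption 1 the ratios $\nu/\nu_1$ and $\nu_1/\nu_2$ are non-increasing and at least $\gamma$. Hence
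\begin{equation}\label{tails}
\nu/\nu_2\ \text{ and }\ e^{\gamma z}\nu(z)\ \text{ are non-increasing},\qquad\nu_1\ge\gamma\nu_2 .
\end{equation}

We use the following standard facts \cite{APP,DG,K}. Let $W_q$ be the $q$-scale function of $X$. For $y\le b$, the $q$-discounted probability of reaching $b$ from $y$ before ruin is $W_q(y)/W_q(b)$. At discount rate $q$, the constant barrier $b$ earns $W_q(b)/W_q'(b)$ from capital $b$. As $q\downarrow0$, $W_q\to W_0$ and $W_q'\to W_0'$ pointwise. Since $\E[X_1]>0$ by \eqref{NP2}, the survival probability is
\[
\Phi(y):=\Prob[\tau_y=\infty]=\E[X_1]\,W_0(y).
\]
It belongs to $C^2[0,\infty)$ and solves $\cL\Phi=0$. Its derivative $\varphi$ is bounded and strictly positive on $[0,\infty)$.

By \eqref{tails}, $\int_0^\infty e^{rz}\nu_1(z)\md z\le\nu_2(0)\gamma/(\gamma-r)$ for $0\le r<\gamma$. So \eqref{NP2} gives an $r\in(\beta,\gamma)$ with
\[
\log\E[e^{-rX_1}]=-r\Big(c-\frac{\sigma^2r}{2}-\int_0^\infty e^{rz}\nu_1(z)\md z\Big)<0 .
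\]
Fix $\gamma_1\in(\beta,r)$. Lundberg's inequality $1-\Phi(y)\le e^{-ry}$ implies $\liminf_{y\to\infty}e^{\gamma_1y}W_0'(y)=0$. We can therefore choose $A>1$, $q_0>0$, $b>0$ and $q^*>0$, in this order, such that
\begin{align}
e^{\gamma_1A}\,W_{q_0}'(A)&\le\bar\kappa(\gamma_1-\beta)\,W_{q_0}(1),\label{C1}\\
\nu_2(0)\big(1+q_0/\nu_1(A)\big)&\le\bar\kappa(1-\beta/\gamma)\,c,\label{C2}\\
W_{q^*}(b)/W_{q^*}'(b)&>b+c/q_0.\label{C3}
\end{align}

\subsection{An invariant cone}
Let $\cK$ be the set of continuous functions $f$ with $f(0)=0$ that are non-decreasing and concave on $[0,\infty)$ and satisfy
\[
\cL f\le q_0f\quad\text{on $(0,\infty)$ in the sense of distributions.}
\]
This cone is stable under positive mixtures with finite values. It is also stable under pointwise limits that are finite and continuous at $0$.

Let $\cN_t$ be the collection of pairs $(C_i,\zeta_i)$, $i\le N_t$, without their arrival times. ``Almost every collection $\eta$'' refers to the law of $\cN_1$. The empty collection has positive mass. If a property holds for almost every $\eta$, it holds at $\eta+(z,\zeta)$ for almost every $(\eta,z,\zeta)$.

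\begin{lemma}\label{cell}
Let $F(y,w,\eta)$ be measurable with $F(\cdot,w,\eta)\in\cK$. Suppose that, up to null sets,
\begin{equation}\label{cellmono}
\begin{gathered}
F_y\text{ is non-decreasing in }w,\qquad e^{-\beta z}F_y(y,w,\eta+(z,\zeta))\text{ is non-increasing in }z,\\
\kappa(\zeta)F_y(y,w,\eta)\le F_y(y,w,\eta+(z,\zeta))\le F_y(y,w,\eta).
\end{gathered}
\end{equation}
If $t>0$ and $\E[F(1+|X_t|,B_t,\cN_t)]<\infty$, then $y\mapsto\E[F(y+X_t,B_t,\cN_t);\,t<\tau_y]$ belongs to $\cK$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a resolvent.}
Call $F$ \emph{smooth} if it satisfies the hypotheses for every $w$, is infinitely differentiable in $w$, and $|\partial_w^iF_y|\le c_if_*'(y)$ for all $i\ge0$, with constants $c_i$ and some $f_*\in\cK$. Replace $w$ by $w\wedge w_0$, with $w_0$ outside the exceptional null set, and mollify in $w$ from the left. The result is smooth, with $f_*=F(\cdot,w_0,\emptyset)$. These approximations are bounded by $F$ and converge to it almost everywhere. So we may assume that $F$ is smooth.

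For $\alpha>c+\sigma^2/2$ put
\[
\mathcal Uf(y,w,\eta)=\E\int_0^{\tau_y}e^{-\alpha s}f(y+X_s,w+B_s,\eta+\cN_s)\md s,\qquad\Psi=\alpha\,\mathcal UF .
\]
The operator $\mathcal U$ commutes with shifts in $w$ and with adding a claim to $\eta$. Since $\tau_y$ increases with $y$,
\begin{equation}\label{shift}
(\mathcal Uf)(y+d)\ge\mathcal U[f(\cdot+d)](y)\qquad\text{for }f\ge0,\ d\ge0 .
\end{equation}
In particular $\mathcal U$ preserves non-negative functions that are non-decreasing in $y$. Hence $\Psi$ inherits \eqref{cellmono}, and it inherits the bounds on the derivatives with $\alpha\,\mathcal Uf_*$ in place of $f_*$.

We shall prove that $\Psi(\cdot,w,\eta)\in\cK$. This applies also to $f_*$, so $\Psi$ is again smooth, and we may iterate. With $\alpha=n/t$, the function $(\alpha\,\mathcal U)^nF(\cdot,0,\emptyset)$ is the expectation in the lemma taken at an independent Erlang time with mean $t$ and variance $t^2/n$. That expectation is continuous in time and grows at most linearly. Letting $n\to\infty$ then proves the lemma.

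\emph{Step 2: regularity.}
Put
\begin{align*}
\mathcal D&=\tfrac12(\sigma\partial_y+\partial_w)^2+c\,\partial_y,\\
J(y,w,\eta)&=\iint\Psi(y-z,w,\eta+(z,\zeta))\,\nu(z)\md z\,\mathsf m(\mathrm d\zeta).
\end{align*}
The functions $\partial_w^i\Psi$ are continuous in $(y,w)$ and are $O(1+y)$, uniformly in $w$ and almost every $\eta$. The Markov property gives, in the sense of distributions on $\{y>0\}$,
\begin{equation}\label{res}
(\alpha+\lambda-\mathcal D)\Psi=\alpha F+J .
\end{equation}
Thus $\frac{\sigma^2}2\Psi_{yy}+\partial_y(c\Psi+\sigma\Psi_w)$ is continuous up to $y=0$ and is $O(1+y)$. Integrating twice over intervals of length one shows that $\Psi_y$ has the same two properties. The same argument applies to $\Psi_w$ and gives them for $\Psi_{yw}$. By \eqref{res}, $\Psi_{yy}$ has them too. We write $u=\Psi_y\ge0$ and $v=\Psi_{yy}$.

\emph{Step 3: $\cL\Psi\le q_0\Psi$.}
The generator of $(X,B,\cN)$ is $\cL+\cB$, where
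\begin{align*}
\cB f&=\sigma f_{yw}+\tfrac12f_{ww}-\iint(\nabla_{z,\zeta}f)(y-z,w,\eta)\,\nu(z)\md z\,\mathsf m(\mathrm d\zeta),\\
\nabla_{z,\zeta}f(y,w,\eta)&=f(y,w,\eta)-f(y,w,\eta+(z,\zeta)).
\end{align*}
Let $F^\eps$ be a smooth average of the shifts $F(\cdot+d)$, $0<d<\eps$. Then $\cL F^\eps\le q_0F^\eps$ for $y\ge0$, where the generator now also uses the values of $F^\eps$ on the negative half-line. Apply Dynkin's formula up to $\tau_y$ and drop the non-negative boundary term:
\[
\alpha\,\mathcal UF^\eps-F^\eps\le\mathcal U(q_0F^\eps+\cB F^\eps).
\]
We have $|F^\eps_{yw}|\le c_1f_*'$. Also $\mathcal Uf_*'<\infty$, because the resolvent of $X$ has a bounded density. By dominated convergence and \eqref{res},
\[
\cL\Psi+\cB\Psi=\alpha(\Psi-F)\le q_0\Psi+\alpha\,\mathcal U\cB F .
\]
By \eqref{cellmono}, the functions $F_w$, $F_{yw}$ and $\nabla_{z,\zeta}F$ are non-negative. So \eqref{shift} and Fatou's lemma give
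\[
\mathcal UF_{yw}\le\partial_y\,\mathcal UF_w,\qquad
\mathcal U[\nabla_{z,\zeta}F(\cdot-z)](y)\ge(\mathcal U\nabla_{z,\zeta}F)(y-z).
\]
Therefore $\alpha\,\mathcal U\cB F\le\cB\Psi$, and we obtain
\begin{equation}\label{super}
\frac{\sigma^2}2v(y)+c\,u(y)\le\int_0^y\nu_1(z)u(y-z)\md z+q_0\Psi(y).
\end{equation}

We record three consequences. First, $v\le0$ at $y=0$. Second, for $y\le A$ the integral in \eqref{super} is at least $\nu_1(A)\Psi(y)$. Hence \eqref{C2} gives
\begin{equation}\label{near}
\nu_2(0)u(y)\le\bar\kappa(1-\beta/\gamma)\int_0^y\nu_1(z)u(y-z)\md z\qquad\text{if }y\le A\text{ and }v(y)>0 .
\end{equation}
Third, \eqref{super} and optional stopping show that $\Psi/W_{q_0}$ is non-increasing in $y$. So $u(A)\le\Psi(1)W_{q_0}'(A)/W_{q_0}(1)$, and \eqref{C1} gives
\begin{equation}\label{far}
e^{\gamma_1A}u(A)\le\bar\kappa(\gamma_1-\beta)\Psi(1).
\end{equation}

\emph{Step 4: an estimate of $J_{yy}$.}
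Let $m=\operatorname{ess\,sup}_\eta\sup_{y,w}e^{-y}v^+$, which is finite by Step 2. We claim that
\begin{equation}\label{Jyy}
J_{yy}\le\lambda m\,e^y\qquad\text{almost everywhere on }\{v>0\}.
\end{equation}
Fix $(w,\eta)$. Let $\bar u(y;z)$ and $\bar v(y;z)$ be the values of $u$ and $v$ at $\eta+(z,\zeta)$, averaged over $\zeta$. After a change on a null set of $z$, the function $e^{-\beta z}\bar u(y;z)$ is non-increasing in $z$, and $\bar\kappa u(y)\le\bar u(y;z)\le u(y)$. For almost every $y$,
\begin{equation}\label{J2}
J_{yy}(y)=\nu(y)\bar u(0;y)+\int_0^y\nu(z)\bar v(y-z;z)\md z .
\end{equation}
Let $0<y_0\le y$, and let $\chi\in C^1[y-y_0,y]$ satisfy
\[
0\le\chi\le\nu,\qquad\chi(y)=\nu(y),\qquad\chi'+\beta\chi\le0 .
\]
By the monotonicity in $z$, the difference quotients of $z\mapsto\chi(z)\bar u(y-z;z)$ are bounded above. For almost every $z$ its upper right derivative is at most
\[
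(\chi'+\beta\chi)(z)\,\bar u(y-z;z)-\chi(z)\,\bar v(y-z;z).
\]
Integrating, and using the two bounds on $\bar u$, we find
\begin{multline*}
\nu(y)\bar u(0;y)+\int_{y-y_0}^y\chi(z)\bar v(y-z;z)\md z\\
\le\chi(y-y_0)u(y_0)+\bar\kappa\int_{y-y_0}^y(\chi'+\beta\chi)(z)\,u(y-z)\md z=:\Theta .
\end{multline*}
The rest of \eqref{J2} is an integral of $\bar v$ against a non-negative function of mass at most $\lambda$. It is therefore at most $\lambda me^y$. It remains to choose $y_0$ and $\chi$ with $\Theta\le0$ when $v(y)>0$.

If $y\le A$, take $y_0=y$ and $\chi(z)=\nu(y)\nu_2(z)/\nu_2(y)$. By \eqref{tails} this choice is allowed, and $-\nu_1+\beta\nu_2\le-(1-\beta/\gamma)\nu_1$. So $\Theta\le0$ by \eqref{near}.

If $y>A$, take $y_0=A$ and $\chi(z)=\nu(y)e^{\gamma_1(y-z)}$, which is again allowed by \eqref{tails}. Then
\[
\Theta=\nu(y)\Big(e^{\gamma_1A}u(A)-\bar\kappa(\gamma_1-\beta)\int_0^Ae^{\gamma_1r}u(r)\md r\Big)\le0
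\]
by \eqref{far}, since the integral is at least $\Psi(1)$. This proves \eqref{Jyy}.

\emph{Step 5: concavity.}
Differentiate \eqref{res} twice in $y$ and use $F_{yy}\le0$. For almost every $\eta$ we get
\[
(\alpha+\lambda-\mathcal D)v\le\lambda m\,e^y
\]
in the sense of distributions on the open set $\{(y,w):v>0\}$. This set does not meet $\{y=0\}$. The function $v$ is continuous, grows at most linearly, and vanishes on the boundary of the set. Mollify $v$ on relatively compact subsets, apply Dynkin's formula to the diffusion $(y+cs+\sigma B_s,w+B_s)$, and exhaust the set. This yields
\[
v(y,w,\eta)\le\lambda m\,\E\int_0^\infty e^{-(\alpha+\lambda)s}e^{y+cs+\sigma B_s}\md s
=\frac{\lambda}{\lambda+\alpha-c-\sigma^2/2}\;m\,e^y .
\]
The fraction is less than one. Hence $m=0$, and $\Psi$ is concave in $y$.
\end{proof}

We now pass to functionals of the whole path. Let $\mathcal C_t$ be the set of $\cF_t$-measurable random functions $F$ such that $F\in\cK$ almost surely, $F'(y)$ is monotone for each $y>0$, and $\E[F(1+\widehat X_t)]<\infty$. For $s\le t$ put
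\[
P_{s,t}F(y)=\E\Big[F(y+X_t-X_s);\ y+\inf_{s\le r\le t}(X_r-X_s)>0\ \Big|\ \cF_s\Big].
\]

\begin{lemma}\label{step}
If $F\in\mathcal C_t$ and $s<t$, then $P_{s,t}F\in\mathcal C_s$.
\end{lemma}

\begin{proof}
Integrability follows from $F(1+3\widehat X_t)\le3F(1+\widehat X_t)$.

An increment $P_{s,t}F(y')-P_{s,t}F(y)$, $y<y'$, is the conditional expectation of the integral of $F'$ over a random interval. This interval depends only on the increments of $X$ after $s$. Perturbations before $s$ act only on $F'$, and perturbations after $s$ leave an $\cF_s$-measurable variable unchanged. So these increments are monotone.

It remains to show that $P_{s,t}F\in\cK$. Divide $(s,t]$ into $2^n$ equal cells. Let $\mathcal H_n$ be generated by $\cF_s$, the external noise and, for each cell, the Brownian increment $w$ and the collection $\eta$ of marked claims. Then $F_n=\E[F\,|\,\mathcal H_n]$ takes values in $\cK$. As a function of the data $(w,\eta)$ of any one cell it satisfies \eqref{cellmono}. To see this, use \eqref{mono} with $h$ linear on the cell and constant elsewhere, and with a claim added at a uniformly distributed time in the cell.

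Apply Lemma \ref{cell} to the last cell, with all other variables fixed. By the argument of the second paragraph, the result again satisfies \eqref{cellmono} in each earlier cell. Going backwards through the cells, and then averaging over the external noise after $s$, gives $P_{s,t}F_n\in\cK$.

Since $X_t-X_s$ is $\mathcal H_n$-measurable, martingale convergence gives $F_n(y+X_t-X_s)\to F(y+X_t-X_s)$ in $L^1$. Along a subsequence, $P_{s,t}F_n\to P_{s,t}F$ almost surely at all rational $y$, and hence everywhere by monotonicity and concavity. The limit is continuous at $0$ by dominated convergence, because $\sigma>0$.
\end{proof}

\subsection{Payments on a grid}\label{ss:grid}
Choose $k>0$ with $k(\sigma^2k/2-c)\ge q_0$, and put
\[
f_0(y)=y+D(1-e^{-ky}),
\]
where the constant $D\ge c/q_0$ will be fixed below. Then $\cL f_0-q_0f_0\le c-q_0D\le0$, so $f_0\in\cK$. For $\Delta=2^{-n}$ and $s\in\{0,\Delta,\dots,n\}$ define, backwards in $s$,
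\begin{equation}\label{grid}
V^n_n=G_nf_0,\qquad V^n_s(y)=\int_0^yG_s\vee(P_{s,s+\Delta}V^n_{s+\Delta})'(r)\md r .
\end{equation}

\begin{proposition}\label{gridconc}
The constant $D$ can be chosen so that $V^n_s\in\mathcal C_s$ for all large $n$ and all grid points $s$.
\end{proposition}

\begin{proof}
Let $f^n(y)$ be the return, at the constant discount rate $q^*$, of paying the excess over $b$ at all multiples of $\Delta$. It is non-decreasing in $y$ and satisfies
\begin{equation}\label{fn}
f^n(y)=(y-b)^++e^{-q^*\Delta}P_{0,\Delta}f^n(y\wedge b).
\end{equation}
As $n\to\infty$ the cumulative payments increase to those of the constant barrier $b$, and ruin occurs no earlier than under that barrier. By Fatou's lemma and \eqref{C3}, $f^n(b)\ge b+c/q_0$ for large $n$. Uniformly in $n$ we also have $f^n(y)\le y+C$ and, for $y\le b$, $f^n(y)\le C\Phi(y)/\Phi(b)$. So we can fix $D$ with $f^n\le f_0$ for all $n$.

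We prove by backward induction that $V^n_s\in\mathcal C_s$ and $V^n_s\ge G_sf^n$. This is clear for $s=n$. Assume it for $t=s+\Delta$ and put $f=P_{s,t}V^n_t$. By Lemma \ref{step}, $f\in\mathcal C_s$.

The Harris--FKG inequality says that two functionals that both increase with the Brownian increments are non-negatively correlated \cite{Bar}. The same holds for two Poisson functionals that both decrease when a point is added \cite[Chapter 20]{LP}. Apply these two statements in turn to the noise in $(s,t]$. Since $e^{q^*t}G_t$ is a submartingale,
\[
f\ge P_{s,t}(G_tf^n)\ge\E[G_t\,|\,\cF_s]\,P_{0,\Delta}f^n\ge G_s\,e^{-q^*\Delta}P_{0,\Delta}f^n .
\]
By \eqref{fn} it follows that
\[
V^n_s(y)\ge G_s(y-b)^++f(y\wedge b)\ge G_sf^n(y),\qquad f(b)-G_sb\ge G_sc/q_0 .
\]

The function $V^n_s$ is concave, its derivative is monotone, and $V^n_s(y)\le f(y)+G_sy$ gives integrability. Let $y_*=\inf\{y:f'(y)\le G_s\}$. On $(0,y_*)$ we have $V_s^n=f$, so $\cL V^n_s\le q_0V^n_s$ there. If $y_*<\infty$, then $y_*$ maximises $f(y)-G_sy$, and on $(y_*,\infty)$
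\[
\cL V^n_s\le cG_s\le q_0f(y_*)\le q_0V^n_s .
\]
An atom of the second derivative at $y_*$ is non-positive. Hence $V^n_s\in\cK$.
\end{proof}

If $\lambda=0$, then $c>0$ in the present notation. Let $\cK$ consist of all continuous, non-decreasing, concave functions vanishing at $0$. In Step 3 of Lemma \ref{cell} take $q_0=0$ and move the term $c\,\partial_y$ from $\cL$ to $\cB$. Since $cF+\sigma F_w$ is non-negative and non-decreasing in $y$, that step gives $v\le0$ directly. Lemma \ref{step} is unchanged. Proposition \ref{gridconc} follows at once with $f_0(y)=y$, and the effective discount rate is not used. The rest of the proof is the same in both cases.

\subsection{A stopping problem}
Let $I_t=\inf_{s\ge t}X_s$ and $\xi_t=X_t-I_t$. The process $I$ is non-decreasing, and it is continuous because $X$ has no upward jumps. At a finite $(\cF_t)$-stopping time $\rho$, the variable $\xi_\rho$ is independent of $\cF_\rho$ and has density $\varphi$. Put
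\[
\cG_t=\cF_t\vee\sigma(I_t),\qquad Z_t=G_t/\varphi(\xi_t),\qquad Z_\infty=0 .
\]
Since $I_s=I_t\wedge\inf_{[s,t]}X$, the family $(\cG_t)$ is a filtration.

It is also right-continuous. Indeed, the indicator of a set in $\cG_{s+}$ equals $g_n(\cdot,I_{s+1/n})$ for each $n$, with $g_n$ measurable for $\cF_{s+1/n}\otimes\mathcal B(\R)$. Almost surely $I_{s+1/n}=I_s$ for large $n$, so it equals $g(\cdot,I_s)$ with $g=\limsup g_n$. Each $g(\cdot,i)$ is $\cF_s$-measurable, so $g$ has an $\cF_s\otimes\mathcal B(\R)$-measurable modification. We may substitute this modification, because $I_{s+1/n}$ has a density given $\cF_{s+1/n}$.

To a strategy $\pi$ we attach the $(\cG_t)$-stopping time
\[
\theta^\pi=\inf\{t:L_t>x+I_t\}.
\]
It is the first time at which the dividends already paid would lead to ruin even if no more were paid.

\begin{lemma}\label{fatal}
Almost surely $\theta^\pi\le T$ and $\theta^\pi=\inf\{t:L_t\ge x+I_t\}$. Moreover,
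\[
V_\pi(x)=\E[Z_{\theta^\pi};\,\xi_0<x].
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta^\pi$. Let $\rho$ be an $(\cF_t)$-stopping time and work on $\{\rho<\infty\}$. We have $L_s\le x+I_s$ for all $s\le\rho$ if and only if $R^\pi\ge0$ on $[0,\rho]$ and $\xi_\rho\le R^\pi_\rho$. The same equivalence holds with strict inequalities throughout. Both events agree almost surely with $\{\rho<T,\ \xi_\rho<R^\pi_\rho\}$. This proves the first two assertions and shows that
\begin{equation}\label{azema}
\Prob[\theta>\rho\,|\,\cF_\rho]=\Phi(R^\pi_{\rho\wedge T}).
\end{equation}
The same argument on $[0,\rho)$ gives, almost surely on $\{\rho\le T\}$,
\begin{equation}\label{lump}
\{\xi_0<x,\ \theta=\rho\}=\{R^\pi_\rho<\xi_\rho<R^\pi_\rho+\Delta L_\rho\}.
\end{equation}
Summing over stopping times that exhaust the jumps of $L$, we get
\[
\E[Z_\theta;\,\xi_0<x,\ \Delta L_\theta>0]=\E\sum_tG_t\Delta L_t .
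\]

For bounded $\rho$, formula \eqref{azema}, It\^o's formula and $\cL\Phi=0$ give
\[
\Prob[\xi_0<x,\ \theta\le\rho]=\E\int_0^\rho\varphi(R^\pi_t)\md L^c_t+\E\sum_{t\le\rho}\big(\Phi(R^\pi_t+\Delta L_t)-\Phi(R^\pi_t)\big),
\]
where $L^c$ is the continuous part of $L$. By \eqref{lump}, the sum accounts exactly for the event $\Delta L_\theta>0$. A monotone class argument now shows that, for predictable $H\ge0$,
\[
\E[H_\theta;\,\xi_0<x,\ \theta<\infty,\ \Delta L_\theta=0]=\E\int_0^\infty H_t\,\varphi(R^\pi_t)\md L^c_t .
\]
On the event on the left we have $L_\theta=x+I_\theta$, that is, $\xi_\theta=R^\pi_\theta$. By \eqref{lump}, neither $X$ nor $G$ jumps at $\theta$ on this event. Taking $H_t=G_{t-}/\varphi(R^\pi_{t-})$ for $0<t\le T$ completes the proof.
\end{proof}

Let $F$ be the primitive of a non-negative $\cF_t$-measurable random function, and let $s\le t$. The event $\{\xi_s<y\}$ says that $y+X_r-X_s>0$ on $[s,t]$ and $\xi_t<y+X_t-X_s$. Hence
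\begin{equation}\label{cond}
\E\Big[\frac{F'(\xi_t)}{\varphi(\xi_t)};\,\xi_s<y\,\Big|\,\cF_s\Big]=P_{s,t}F(y),\qquad
\E\Big[\frac{F'(\xi_t)}{\varphi(\xi_t)}\,\Big|\,\cG_s\Big]=\frac{(P_{s,t}F)'(\xi_s)}{\varphi(\xi_s)},
\end{equation}
whenever $P_{s,t}F$ is finite.

Take $F(y)=y$. Then $(P_{s,t}F)'\ge\Phi$, as one sees by keeping only the paths that survive from $y$. Also $(P_{s,t}F)'\ge\varphi/\sup\varphi$, because $F-\Phi/\sup\varphi$ is non-decreasing and $P_{s,t}\Phi=\Phi$. So $(P_{s,t}F)'\ge1/C$ for a constant $C$, and \eqref{cond} gives
\[
Z_s\le C\,\E\Big[\sum_{j\ge\lfloor s\rfloor}\frac{\widehat G_j}{\varphi(\xi_{j+1})}\,\Big|\,\cG_s\Big].
\]
By \eqref{cond} and Assumption 3, the full sum is integrable on $\{\xi_0<x\}\in\cG_0$. On each of these sets $Z$ is therefore of class (D), and $Z_t\to0$ almost surely and in $L^1$.

Let $S$ be the c\`adl\`ag Snell envelope of $Z$ in $(\cG_t)$. Lemma \ref{fatal} gives
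\begin{equation}\label{upper}
V(x)\le\E[S_0;\,\xi_0<x].
\end{equation}
By \eqref{grid} and \eqref{cond}, $(V^n_s)'(\xi_s)/\varphi(\xi_s)$ is the Snell envelope on the grid. Its reward is $Z_s$ for $s<n$, and its terminal reward lies between $Z_n$ and $f_0'(0)Z_n$. Rounding stopping times up to the grid and using the right-continuity of $Z$, we see that it converges almost surely to $S_s$ for every dyadic $s$. By Proposition \ref{gridconc},
\begin{equation}\label{snell}
S_s=\frac{u_s(\xi_s)}{\varphi(\xi_s)},\qquad\text{where }u_s:=\liminf_n\,(V^n_s)'\text{ is non-increasing.}
\end{equation}
The random function $u_s$ is $\cF_s$-measurable, is at least $G_s$, and does not depend on $x$.

\subsection{Proof of Theorem \ref{main}}\label{ss:bar}
Let $\mathbb D$ be the set of non-negative dyadic rationals. For $s\in\mathbb D$, $t\ge0$ and rational $\eps>0$ put
\[
a^\eps_s=\inf\{y>0:u_s(y)<(1+\eps)G_s\},\qquad
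a_t=\lim_{\eps\downarrow0}\,\lim_{r\downarrow0}\,\inf_{s\in\mathbb D\cap[t,t+r)}a^\eps_s .
\]
Both limits are increasing, and $a$ is a barrier.

Fix $x$ and restrict all expectations to $\{\xi_0<x\}$. By right-continuity and \eqref{snell},
\[
\theta^\eps:=\inf\{t:S_t<(1+\eps)Z_t\}=\inf\{s\in\mathbb D:\xi_s>a^\eps_s\}\qquad\text{a.s.}
\]
For a right-continuous non-negative reward of class (D) and any $\eps'>0$, the Snell envelope is a martingale up to the first time at which $S\le(1+\eps')Z$; see \cite[Chapter II]{ElK}. Taking $\eps'<\eps$ gives
\begin{equation}\label{epsopt}
\E[S_0]=\E[S_{\theta^\eps}]\le(1+\eps)\,\E[Z_{\theta^\eps}].
\end{equation}

Let $\theta^0$ be the increasing limit of $\theta^\eps$ as $\eps\downarrow0$. We claim that $Z_{\theta^\eps}\to Z_{\theta^0}$. The jumps of $X$ and $G$ are exhausted by totally inaccessible $(\cF_t)$-stopping times $\rho$. It suffices to exclude that $\theta^\eps<\rho$ for all $\eps$ while $\theta^\eps\uparrow\rho<\infty$. Since $\xi_\rho>0$ and $X_{\rho-}\ge X_\rho$, the process $I$ is constant just before $\rho$. On the event in question we therefore have $\theta^\eps=\rho^\eps(I_\rho)$ for small $\eps$, where
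\[
\rho^\eps(i)=\inf\{s\in\mathbb D:X_s-a^\eps_s>i\}.
\]
For fixed $i$ these are $(\cF_t)$-stopping times, so they announce $\rho$ with probability zero. As $I_\rho$ has a density given $\cF_\rho$, the claim follows from Fubini's theorem.

By \eqref{epsopt} and uniform integrability, $\E[Z_{\theta^0}]=\E[S_0]$. Hence $S_{\theta^0}=Z_{\theta^0}$. If $\theta^0<\infty$, then for each $\eps$ we have $\xi_s>a^\eps_s$ at all dyadic $s$ just after $\theta^0$. Thus $\xi_{\theta^0}\ge a_{\theta^0}$, that is, $R_{\theta^0}-a_{\theta^0}\ge x+I_{\theta^0}$. The first two assertions of Lemma \ref{fatal} give $\theta^{\pi_a}\le\theta^0$.

Conversely, suppose that $L_t>x+I_t$ under $\pi_a$. Since $x+I_t>0$, there is $s\le t$ with $X_s-a_s>I_t\ge I_s$. Then $\xi_s>a_s$, and the definition of $a$ gives $\theta^\eps\le s$ for every $\eps$. Hence $\theta^{\pi_a}=\theta^0$.

Lemma \ref{fatal}, \eqref{upper} and \eqref{snell} now yield
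\[
V_{\pi_a}(x)=V(x)=\int_0^xu_0(y)\md y .
\]
This proves (i) and (ii).

For (iii), run the same argument from a dyadic time $s$, conditionally on $\cF_s$. It gives $\int_0^yu_s(r)\md r=G_sF(y,U_s)$. As $s\downarrow t$, the concave functions $F(\cdot,U_s)$ converge to $F(\cdot,U_t)$. Their derivatives converge at every $y$ where the limit is differentiable. At such a point, $F_y(y,U_t)=1$ implies $a_t\le y$, and $F_y(y,U_t)>1$ implies $a_t\ge y$. This proves (iii).\hfill$\square$

\subsection{Proof of Theorem \ref{sharp}}
For $t_0,\eps>0$ let
\[
e^{-Y_t}=g(t)M_t,\qquad g(t)=\exp\{\eps(t\wedge t_0)-q(t-t_0)^+\}.
\]
Then $G=g$. Assumptions 2 and 3 hold as stated, and the effective discount rate is at most $q$. Put $\mu=\E[X_1]$, which is negative in case (a), and let
\begin{align*}
C_q&=\E\int_0^\infty qe^{-qt}\sup_{s\le t}X_s\md t,\\
\phi(x)&=\E[R_{t_0};\,t_0<\tau_x]-x=\E\int_0^{t_0\wedge\tau_x}\big(\mu+\nu_2(R_s)\big)\md s .
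\end{align*}
The function $\phi$ is bounded, $\phi(0)=0$, and $\phi(x)\to\mu t_0$ as $x\to\infty$.

We first show that an optimal barrier must be infinite on $[0,t_0)$. Otherwise there are $t_1<t_0$, $K<\infty$ and $p>0$ such that $\Prob[L_{t_1}\ge x-K]\ge p$ for all large $x$. Earlier ruin does not affect this, since $T\le t_1$ forces $L_{t_1}\ge x+\inf_{s\le t_1}X_s$. Compare $g$ with the non-increasing function $g(t\vee t_0)$ and use $L_t\le x+\sup_{s\le t}X_s$. This gives
\[
V_{\pi_a}(x)\le g(t_0)x+C-\big(g(t_0)-g(t_1)\big)\,p\,(x-K).
\]
For large $x$ this is less than $g(t_0)(x+\phi(x))$, the return from paying everything at $t_0$.

Next we choose $t_0$ and $0\le x_0<x_1$ with
\begin{equation}\label{gap}
\phi(x_1)+C_q<\phi(x_0).
\end{equation}
In case (a), take $x_0=0$, then $t_0$ with $\mu t_0+C_q<0$, and then $x_1$ large. In case (b), take $x_0=1$. Since $\nu_2(1)>0$, we have $\phi(1)>\mu t_0$ for small $t_0$. Take $x_1$ with $\phi(x_1)<\phi(1)$. Then \eqref{gap} holds for all large $q$, because $C_q\to0$.

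From capital $x_1$, a strategy that pays nothing before $t_0$ earns at most $e^{\eps t_0}(x_1+\phi(x_1)+C_q)$. Paying $x_1-x_0$ at once and the remaining surplus at $t_0$ earns at least $x_1+\phi(x_0)$. By \eqref{gap} the second amount is larger when $\eps$ is small. So no barrier is optimal.\hfill$\square$

\section*{Conclusions}
The optimality of a barrier for dividends in a foreign currency does not rest on the exchange rate being a L\'evy process. Under the hypotheses of Theorem \ref{main} it survives path-dependent reactions of the currency to the insurer's Brownian risk, claim times and claim sizes.

Several questions remain. We do not know the best constant in \eqref{NP} when $K_-<K_+$ or $\beta>0$, nor the largest possible $q^*$. With claims, exchange rates whose effective discount rate is unbounded above, such as the Ornstein--Uhlenbeck rate, are not covered. Neither are penalties at ruin, claims of infinite activity, or a surplus without a Brownian part.

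\begin{thebibliography}{99}
\bibitem{Ak} Akyildirim, E., G\"uney, I.E., Rochet, J.-C. and Soner, H.M.: Optimal dividend policy with random interest rates. \emph{J. Math. Econom.} 51, 93--101 (2014).
\bibitem{APP} Avram, F., Palmowski, Z. and Pistorius, M.R.: On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17, 156--180 (2007).
\bibitem{AM} Azcue, P. and Muler, N.: Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15, 261--308 (2005).
\bibitem{Ba} Bandini, E., De Angelis, T., Ferrari, G. and Gozzi, F.: Optimal dividend payout under stochastic discounting. \emph{Math. Finance} 32, 627--677 (2022).
\bibitem{Bar} Barbato, D.: FKG inequality for Brownian motion and stochastic differential equations. \emph{Electron. Commun. Probab.} 10, 7--16 (2005).
\bibitem{C} Carr, P.: Randomization and the American put. \emph{Rev. Financ. Stud.} 11, 597--626 (1998).
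\bibitem{D} De Angelis, T.: Optimal dividends with partial information and stopping of a degenerate reflecting diffusion. \emph{Finance Stoch.} 24, 71--123 (2020).
\bibitem{DE} De Angelis, T. and Ekstr\"om, E.: The dividend problem with a finite horizon. \emph{Ann. Appl. Probab.} 27, 3525--3546 (2017).
\bibitem{dF} de Finetti, B.: Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Int. Congress of Actuaries} 2, 433--443 (1957).
\bibitem{DG} Dufresne, F. and Gerber, H.U.: Risk theory for the compound Poisson process that is perturbed by diffusion. \emph{Insurance Math. Econom.} 10, 51--59 (1991).
\bibitem{EK} Eisenberg, J. and Kr\"uhner, P.: A note on the optimal dividends paid in a foreign currency. arXiv:1603.07615 (2016).
\bibitem{EP} Eisenberg, J. and Palmowski, Z.: Optimal dividends paid in a foreign currency for a L\'evy insurance risk model. arXiv:2001.03733 (2020).
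\bibitem{ET} Ekstr\"om, E. and Tysk, J.: Properties of option prices in models with jumps. \emph{Math. Finance} 17, 381--397 (2007).
\bibitem{ElK} El Karoui, N.: Les aspects probabilistes du contr\^ole stochastique. Lecture Notes in Math. 876, 73--238. Springer (1981).
\bibitem{Je} Jeulin, T.: \emph{Semi-martingales et grossissement d'une filtration}. Lecture Notes in Math. 833. Springer (1980).
\bibitem{J} Jiang, Z.: Optimal dividend policy when cash reserves follow a jump-diffusion process under Markov-regime switching. \emph{J. Appl. Probab.} 52, 209--223 (2015).
\bibitem{JP} Jiang, Z. and Pistorius, M.: Optimal dividend distribution under Markov regime switching. \emph{Finance Stoch.} 16, 449--476 (2012).
\bibitem{K} Kyprianou, A.E.: \emph{Fluctuations of L\'evy Processes with Applications}, 2nd edition. Springer (2014).
\bibitem{LP} Last, G. and Penrose, M.: \emph{Lectures on the Poisson Process}. Cambridge University Press (2017).
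\bibitem{L} Loeffen, R.L.: On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.} 18, 1669--1680 (2008).
\bibitem{LR} Loeffen, R.L. and Renaud, J.-F.: De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.} 46, 98--108 (2010).
\bibitem{N} Noba, K.: Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190 (2026).
\end{thebibliography}
\end{document}
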